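# Global Stability of the Endemic Equilibrium of the Discrete-Time Networked SIS Model Is PSPACE-Hard to Decide

Claude

*Autonomous unpublished manuscript*

**Abstract:** The endemic equilibrium of the discrete-time networked Susceptible-Infected-Susceptible (SIS) model is known to attract every nonzero initial state when the sampling period is short. The model remains well defined for longer sampling periods, and one would like a stability criterion for that whole range. We prove that deciding global stability in this range is PSPACE-hard. This holds for strongly connected, unweighted directed graphs of bounded in-degree (self-loops allowed), with one fixed infection rate and two fixed curing rates. With a single curing rate, by contrast, the endemic equilibrium is globally stable throughout the range. The proof shows that the well-defined single-virus model on directed networks can simulate any Lipschitz differential equation on a cube, up to an arbitrarily small error in the vector field.

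## 1. INTRODUCTION

The mean-field SIS model is a basic description of recurrent spreading on a network (Lajmanovich and Yorke, 1976; Van Mieghem et al., 2009). In continuous time, on a strongly connected graph, one eigenvalue determines its long-run behavior. Below a threshold the infection disappears. Above it, a unique endemic equilibrium attracts every nonzero state.

Since data are sampled, applications often use the Euler discretization, which Paré et al. (2018) analyzed and fitted to real spreading data. It preserves the unit cube whenever the one-step curing and infection probabilities are at most one. We then call it *well defined*. This paper asks which well-defined networks keep the global stability of the continuous-time model.

### 1.1 Related Work

Paré et al. (2018) proved that the endemic equilibrium exists above the threshold and left its stability open. Prasse and Van Mieghem (2019) proved convergence from initial states below the equilibrium, and Liu et al. (2020) proved convergence from all nonzero states. Both papers assume

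$$h\Big(\delta_i+\sum_j\beta_{ij}\Big)\le 1\quad\text{for all } i, \tag{1}$$

where $h$ is the sampling period, $\delta_i$ the curing rates and $\beta_{ij}$ the infection rates. Condition (1) makes the dynamics order preserving. Liu et al. (2020) propose relaxing it as the next problem. The oscillations in Allen (1994) and Ahn and Hassibi (2013) concern larger steps or a different infection term.

Stability is known to be hard for broad classes of systems. It is NP-hard for cubic vector fields (Ahmadi, 2012) and coNP-hard for quadratic ones (Bhattacharjee, 2026). It is undecidable for homogeneous polynomial fields (Shevchenko et al., 2026) and for piecewise affine maps (Blondel et al., 2001). Those reductions do not apply to the SIS model, where all couplings are nonnegative, the nonlinearity is prescribed, and there are only two equilibria.

We borrow two ideas: reducing from a mortality problem, as in Blondel et al. (2001), and iterating a map with two alternately updated registers, as in Branicky (1995). Our simulation theorem is in the spirit of Smale (1976), who embedded arbitrary dynamics in competition models.

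### 1.2 Contribution

Our main result, Theorem 2, is that deciding global stability of the endemic equilibrium of a well-defined directed network is PSPACE-hard, even with only two curing rates. Unless P = PSPACE, condition (1) therefore cannot be relaxed to an exact criterion that is checkable in polynomial time. Two rates are necessary: Proposition 1 gives a weaker sufficient condition than (1), which holds automatically when the curing rates are equal.

The main tool is Theorem 1, which lets SIS networks simulate systems of differential equations with control over all nonzero initial states. A signal is stored as a ripple of period 15 on a very small infection level. Raising that level damps the ripple only slightly. The factor $1-x_i$ in the infection term then generates products of ripples at a frequency close to that of period two. Chains of quickly curing nodes magnify this frequency relative to the mean, and the combined effect is a net gain.

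Section 2 gives the preliminaries and the model, Section 3 the results and proofs, and Section 4 two examples.

*Notations:* Vector inequalities and products of signals are componentwise, and $x\gg\mathbf 0$ means that all entries are positive. The norm $\|\cdot\|$ is the supremum norm or its operator norm, and $\rho(\cdot)$ is the spectral radius. Throughout, $T=15$ and $\zeta=e^{2\pi\mathrm i/T}$.

## 2. PRELIMINARIES AND MODEL DESCRIPTION

### 2.1 Partial Boolean Networks

A *partial Boolean network* has nodes $u=1,\dots,n$. Each has two input nodes $u',u''$ and a partially defined function $g_u:\{\pm1\}^2\to\{\pm1\}$. Updating all nodes at once gives a partial map $g$ on $\{\pm1\}^n$. The network is *mortal* if $g$ has no periodic point. The following fact is standard.

*Lemma 1.* Deciding whether a partial Boolean network is mortal is PSPACE-hard.

**Proof.** Take a deterministic polynomial-space decider and an input. Encode configurations by $p$ bits, and let halting configurations be fixed. Define a partial map $\Psi$ on pairs of a configuration and a $p$-bit counter. If the counter is not maximal, $\Psi$ makes one machine step and increments it. If the counter is maximal and the configuration accepts, $\Psi$ returns to the initial configuration with counter zero. Otherwise $\Psi$ is undefined. Then $\Psi$ has a periodic point exactly when the input is accepted.

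Compute $\Psi$ by a polynomial-size layered Boolean circuit of fan-in two, with one gate that is undefined exactly when $\Psi$ is. Feed the last layer back as the input. The synchronous update runs one orbit of $\Psi$ per layer, so it has a periodic point exactly when $\Psi$ does. Finally, PSPACE is closed under complement. ∎

### 2.2 Signals

A *signal* is an element of $\mathcal Y=[0,1]^{\mathbb Z}$, and $(Sy)(k)=y(k-1)$ is the shift. *Periodic* always means $T$-periodic. A periodic signal has Fourier coefficients

$$\hat y_j=\frac1T\sum_{k=0}^{T-1}y(k)\zeta^{-jk},$$

indexed by *frequencies* $j$ modulo $T$.

For $d\in\{0,1\}$, let $\Phi^d_t$ be the flow of

$$\frac{dy}{dt}=(d-y)\,Sy .$$

It preserves $\mathcal Y$ and commutes with $S$. The flow $\Phi^0$ is defined on all bounded nonnegative sequences, and $\Phi^0_{t/L}(Ly)=L\Phi^0_t(y)$ for $L>0$.

### 2.3 Networked Discrete-Time SIS Model

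Consider a strongly connected directed graph on $N$ nodes with weights $a_{ij}\ge0$, self-loops allowed. Put $\beta_{ij}=\beta_ia_{ij}$, $B=[\beta_{ij}]$ and $D=\operatorname{diag}(\delta_i)$. With $r_i=1-h\delta_i$ and $W=hB$, the model is

$$x_i(k+1)=f_i(x(k)),\qquad f_i(x)=r_ix_i+(1-x_i)(Wx)_i. \tag{2}$$

*Assumption 1.* The numbers $h$, $\beta_i$ and $\delta_i$ are positive.

*Assumption 2.* For all $i$, $h\delta_i\le1$ and $h\sum_j\beta_{ij}\le1$.

*Assumption 3.* $\rho(I-hD+hB)>1$.

Since $f_i(x)$ is a convex combination of $r_i$ and $(Wx)_i$, the cube $[0,1]^N$ is invariant. So is $[0,r]^N$, where $r=\max_i r_i$. Assumptions 2 and 3 imply $r>0$.

The equilibria do not depend on $h$. Under these assumptions the cube contains exactly two, $\mathbf 0$ and the *endemic equilibrium* $x^*\gg\mathbf 0$ (Lajmanovich and Yorke, 1976; Paré et al., 2018). We call $x^*$ *globally stable* if it is Lyapunov stable and attracts every state in $[0,1]^N\setminus\{\mathbf 0\}$. A *complete trajectory* is a solution of (2) in the cube defined for all $k\in\mathbb Z$.

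## 3. MAIN RESULTS

We start with a bound used in both the positive and the negative result.

*Lemma 2.* Under Assumptions 1–3, every complete trajectory lies in $[0,r]^N$.

**Proof.** By compactness, the largest coordinate $m$ on any complete trajectory is attained. Suppose $m>r$. By (2), $x_i(k+1)=m$ forces $x_i(k)=0$ and $x_j(k)=m$ for every in-neighbor $j$ of $i$. By strong connectivity, a node $l$ with $r_l=r$ then takes the value $m$ at arbitrarily early times, each preceded by the value $0$. But $r_l>0$, so $x_l$ stays positive once it is positive. ∎

### 3.1 Stability for a Common Curing Rate

*Proposition 1.* Suppose that Assumptions 1–3 hold and that

$$h\delta_i+\big(1-h\min_l\delta_l\big)\,h\sum_j\beta_{ij}\le1\quad\text{for all } i. \tag{3}$$

Then $x^*$ is globally stable. Condition (3) follows from (1). It also follows from Assumption 2 if all curing rates are equal.

**Proof.** Condition (3) reads $r_i\ge r\sum_jW_{ij}$, which gives the last two statements. It makes $f$ order preserving on $Q=[0,r]^N$. It also gives $r_i>0$, so nonzero trajectories become strictly positive.

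By Lemma 2, $x^*\in Q$. For $0<s\le1$ we have $f(sx^*)\ge sx^*$, and $f(r\mathbf 1)\le r\mathbf 1$. The trajectories from these two points are monotone, so both converge to $x^*$. By comparison, every nonzero trajectory in $Q$ converges to $x^*$. The Jacobian $J$ at $x^*$ is nonnegative and $(Jx^*)_i=x_i^*-x_i^*(Wx^*)_i<x_i^*$. Hence $\rho(J)<1$.

The $\omega$-limit set of any nonzero trajectory lies in $Q$ by Lemma 2. It is not $\{\mathbf 0\}$, because the left Perron vector $v$ of $I-hD+hB$ satisfies

$$v^\top f(x)\ge(1-\|x\|)\,\rho(I-hD+hB)\,v^\top x .$$

Being closed and invariant, it contains $x^*$. Local asymptotic stability now gives convergence. ∎

### 3.2 Circuits Built from Two Curing Rates

A *circuit* is a finite composition of layers acting on tuples of signals, called *wires*. There are two kinds of layer.

- In a *filter layer*, each output is $\sum_u\sum_{l=0}^{T-1}c_{ul}S^ly^u$, where the $y^u$ are the inputs and the coefficients are nonnegative with sum at most one.
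- In a *flow layer*, the same map $\Phi^d_t$ is applied to every wire.

The *duration* of a circuit is the sum of its flow times. From now on $h=1$ and $\varepsilon=1/M$, where $M$ is a large integer.

*Lemma 3.* Let $F$ be a circuit with one output and duration $\tau$. There is an acyclic network of nodes obeying (2), with $r_i\in\{0,\varepsilon\}$, weights that are multiples of $\varepsilon^2$, and row sums at most one, with the following property. If its input nodes follow $\varepsilon y$ on $\mathbb Z$, for a tuple $y$ of signals, then its unique solution in $[0,\varepsilon]$ has output $\varepsilon S^KF_\varepsilon(y)$. Here $K$ is a multiple of $T$, the map $F_\varepsilon$ commutes with $S$, and as $\varepsilon\to0$,

$$\varepsilon K\to\tau,\qquad F_\varepsilon\to F,\qquad F'_\varepsilon\to F'$$

uniformly over the inputs. Moreover, $F'$ is bounded and uniformly continuous in norm, and $F$ is continuous in the product topology.

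**Proof.** A node with $r_i=\varepsilon d$ and $(Wx)_i=\varepsilon p$ has state $\varepsilon SE^d_\varepsilon(p)$, where $\tilde y=E^d_\varepsilon(p)$ solves

$$\tilde y=p+\varepsilon(d-p)S\tilde y. \tag{4}$$

As a function of $\tilde y$, the right side is a contraction of $\mathcal Y$. Its Neumann series gives $E^d_\varepsilon(p)=p+\varepsilon(d-p)Sp+O(\varepsilon^2)$, with the same order of error for the derivative. By the usual convergence of Euler's method and of its variational equation, $(E_\varepsilon^d)^{\lfloor t/\varepsilon\rfloor}\to\Phi^d_t$ in $C^1$. Thus parallel paths of $\lfloor t/\varepsilon\rfloor$ nodes realize a flow layer, with equal delay on all wires.

For a filter layer, attach to each input a path of $T-1$ nodes with $r_i=0$. Each output is a new node with $r_i=0$ that reads the inputs and these paths, with weights $c_{ul}$ rounded down to multiples of $\varepsilon^2$. This works because $E^0_\varepsilon$ tends to the identity in $C^1$. Append fewer than $T$ nodes to make the total delay divisible by $T$, and discard the non-input nodes that cannot reach the output.

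The vector fields are polynomial, which gives the claims on $F'$. Each term of the Neumann series depends, at a given time, on finitely many coordinates. So $F_\varepsilon$ is continuous in the product topology, and hence so is its uniform limit $F$. ∎

We now describe three operations on periodic signals. The first is linear. Take a list $y^1,\dots,y^p$ of wires, with repetitions allowed, nonzero frequencies $j_u$, and complex numbers $|c_u|\le1/(2p)$. The coefficients $c_{ul}=(1+2p\operatorname{Re}(c_u\zeta^{j_ul}))/(pT)$ are nonnegative, sum to one, and produce

$$y(k)=\frac1p\sum_u\hat y^u_0+2\operatorname{Re}\sum_uc_u\hat y^u_{j_u}\zeta^{j_uk}. \tag{5}$$

When we use (5), the list contains all wires of the previous layer, with $c_u=0$ for those not needed.

The second operation is a long flow.

*Lemma 4.* Let $(d,j)$ be $(1,1)$ or $(0,8)$. Let $y$ be the image under $\Phi^d_t$ of the signal $\ell_0(1+2\operatorname{Re}(z\zeta^{jk}))$, where $\ell_0>0$. Put

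$$\ell(t)=\Phi^d_t(\ell_0),\qquad U(t)=e^{-dt}\big(\ell(t)/\ell_0\big)^{\zeta^{-j}},\qquad \omega=\max\{|z|,|U(t)z|\}.$$

If $\omega$ is below an absolute constant, then

$$\hat y_0=\ell(t)(1+O(\omega)),\qquad \hat y_j=\ell(t)U(t)z\,(1+O(\omega)),$$

with absolute constants, independent of $t$ and $\ell_0$.

**Proof.** Write the solution as $\ell(1+\xi)$. Then

$$\dot\xi=\big((d-\ell)S-d\big)\xi-\ell\,\xi\,S\xi. \tag{6}$$

Let $|\xi|$ be the Euclidean norm on $\mathbb R^T$, and put $I=\int_0^t\ell|\xi|$.

For $d=1$ we have $\frac{d}{dt}|\xi|\le-\ell|\xi|+\ell|\xi|^2$. Hence $|\xi|$ and $I$ are $O(\omega)$.

For $d=0$, use the time $t'=\int\ell=\log(\ell_0/\ell)$ and put $c_T=\cos(\pi/T)$. Then $\frac{d}{dt'}|\xi|\le c_T|\xi|+|\xi|^2$ and $|U|=e^{c_Tt'}$. Hence $|\xi|\le2e^{c_Tt'}|\xi(0)|$, and again $|\xi|$ and $I$ are $O(\omega)$. This proves the formula for the mean.

Let $\xi^\circ$ be the mean-zero part of $\xi$. In both cases, $j$ maximizes $(d-\ell)\operatorname{Re}\zeta^{-j}$ among nonzero frequencies. So on mean-zero vectors, the linear propagator of (6) from $t_1$ to $t_2$ has norm $|U(t_2)/U(t_1)|$. The mean-zero part of $\xi S\xi$ is $O(|\xi||\xi^\circ|)$. Variation of constants and Gronwall's inequality for $|\xi^\circ|/|U|$ show that $\xi^\circ$ differs from the linear solution by $O(I|Uz|)$. ∎

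The third operation is multiplication.

*Lemma 5.* There is $t_*>0$ with the following property. Let $j$, $j'$ and $j+j'$ be nonzero frequencies. For signs $s,s'$ put

$$y^{s,s'}=\Phi^0_{t_*}\Big(\ell+2\operatorname{Re}\big(sz\zeta^{jk}+s'z'\zeta^{j'k}\big)\Big),\qquad \omega=|\ell-1|+|z|+|z'|.$$

As $\omega\to0$, these four signals have means $(1+t_*)^{-1}(1+O(\omega))$, and

$$\sum_{s,s'}ss'\,\hat y^{s,s'}_{j+j'}=c_{jj'}\,zz'\,(1+O(\omega)),\qquad c_{jj'}\ne0. \tag{7}$$

If $z'=0$, then $\hat y^{1,1}_j=c_jz(1+O(\omega))$ with $c_j\neq0$.

**Proof.** The left side of (7) is smooth and vanishes when $z=0$ or $z'=0$. It therefore equals its bilinear term at $\ell=1$, up to $O(|zz'|\omega)$. Since the flow commutes with $S$, its second derivative at a constant signal adds frequencies. As $T$ is odd, only the choice $(+,+)$ in $\pm j\pm j'$ gives $j+j'$. So the bilinear term is $c_{jj'}zz'$, with

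$$c_{jj'}=-4t_*(\zeta^{-j}+\zeta^{-j'})+O(t_*^2).$$

This is nonzero for small $t_*$, again because $T$ is odd. The other claims follow by first-order expansion, with $c_j=1+O(t_*)$. ∎

Call $G:\mathbb C^q\to\mathbb C$ *admissible* if it is bounded, Lipschitz, zero near the origin, and satisfies $G(\zeta z)=\zeta G(z)$. The next lemma computes any such function with no loss of signal strength.

*Lemma 6.* Let $G$ be admissible, and let $R\ge1$ bound its modulus and its Lipschitz constant. For each small $\eta>0$ there is $\gamma\in(0,\eta/2]$, depending only on $\eta$ and $R$, such that the following holds for all small $\lambda>0$. Define the *amplitude* $Z(y)=\hat y_1/(\lambda\gamma)$. There is a circuit $F$ of duration at most $\lambda^{-3/4}$, with inputs $y^0,y^1,\dots,y^q$, each joined to its single output by positive coefficients, such that for $y^0\equiv1$:

i) For all periodic inputs, the output contains only the frequencies $0,\pm1$, takes values in $[(1-\eta)\lambda,(1+\eta)\lambda]$, and satisfies $|Z(F)|\le2R$.

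ii) If $y^1,\dots,y^q$ are periodic with values in $[(1-2\eta)\lambda,(1+2\eta)\lambda]$, and $z$ is their vector of amplitudes, then $|Z(F)-G(z)|\le C\eta\|z\|$. The constant $C$ depends only on $R$.

iii) If $y^1,\dots,y^q$ are constants in $[\lambda/2,2\lambda]$, then $\|F'\|\le1/4$, where the derivative is taken in all bounded directions, periodic or not.

**Proof.** Put $\nu=1/\log(1/\lambda)$. In this proof $o(1)$ refers to $\lambda\to0$, uniformly over all periodic inputs.

*Step 1: raising the level.* Define

$$\ell_0=\frac12\Big(\lambda+\frac1q\sum_{v=1}^q\hat y^v_0\Big),\qquad b_v=\Big(\frac{\lambda}{\ell_0}\Big)^{1/\zeta}\,\frac{\hat y^v_1}{\ell_0}.$$

Since $|\hat y^v_1|\le\hat y^v_0\le2q\ell_0$ and $\lambda\le2\ell_0$, we have $\|b\|\le4q$.

Each later layer has a *level* $L$ depending only on $\lambda$. A wire *carries* a polynomial $P(b,\bar b)$ without constant term, at frequency $j\ne0$ and scale $\sigma=\sigma(\lambda)\in\mathbb C\setminus\{0\}$, if

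$$\hat y_0=L(1+o(1)),\qquad \hat y_j=L\sigma\big(P+o(1)\|b\|\big).$$

It then also carries $\bar P$ at frequency $-j$. Filters (5) can rotate and reduce scales, and can remove all other nonzero frequencies.

Half of a filter (5), plus $\lambda y^0/2$, produces the wires $\ell_0+2\operatorname{Re}(\nu\hat y^v_1\zeta^k)$ for $v=1,\dots,q$. Apply $\Phi^1_t$ with $e^{-t}=\lambda\nu$. The logistic formula gives $1-2\nu\le\ell(t)\le1$. By Lemma 4, wire $v$ now carries $b_v$ at frequency $1$, level $1$ and scale $\sigma_1=\nu^2\lambda^{1-1/\zeta}$. Note that

$$|\sigma_1|=\lambda^{1-\cos(2\pi/T)+o(1)}.$$

*Step 2: two rules.* Suppose that some wires at level $L$ carry polynomials at a common scale of modulus $\sigma\to0$.

(A) Consider finitely many fixed polynomials of degree at most $m$ in the carried quantities and their conjugates. Suppose that in each monomial the frequencies of the factors sum to $8$. Then these polynomials can be carried at frequency $8$ and scale $\mathrm{const}\cdot\sigma^m$. The level changes by a constant factor, and the added duration is $O(1/L)$.

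Indeed, a filter, the flow $\Phi^0_{t_*/L}$ and another filter multiply two carried quantities by (7), provided the frequency of the product is nonzero. The other quantities are passed along by the last claim of Lemma 5.

A monomial of frequency $j\ne0$ with at least two factors splits into two monomials of nonzero frequency. If some factor has frequency different from $j$, split it off. Otherwise all factors have frequency $j$, so there are at least three. Splitting off two of them gives frequencies $2j$ and $-j$. By induction every required monomial can be formed, and a last filter equalizes the scales and takes the sums.

(B) At frequency $8$, the modulus of the scale can be raised from $\sigma$ to any $\sigma'\ge\sigma$ with $\sigma'\to0$. The new level is $L'=L(\sigma/\sigma')^{1/c_T}$, and the added duration is at most $1/L'$.

To see this, filter out the other frequencies and apply $\Phi^0_t$ with $(1+Lt)^{c_T}=\sigma'/\sigma$. This flow sends a constant $\ell$ to $\ell/(1+\ell t)$, so Lemma 4 gives the claim. The same lemma applies when $\sigma'$ is a small constant and the carried quantities have modulus at most $2$. The mean and the Fourier coefficient then acquire factors $1+O(\sigma')$, with absolute constants.

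*Step 3: the net gain.* Every component of

$$\Gamma(b)=\big(b_v^8,\ \bar b_v^{\,7}\big)_{v=1}^q$$

has frequency $8$ modulo $15$, and $\Gamma$ is injective. Use (A) to carry $\Gamma$ at scale $\mathrm{const}\cdot|\sigma_1|^8$. Then use (B) to raise the scale to modulus $\nu$. The level becomes $\lambda^{e_0+o(1)}$, where

$$e_0=\frac{8\,(1-\cos(2\pi/15))}{\cos(\pi/15)}=0.707\ldots<\frac34. \tag{8}$$

This level is much larger than $\lambda$.

*Step 4: computing $G$.* Let $\sigma_0$ be a small constant and put $\gamma=c_*\sigma_0^2/R$, where $c_*>0$ is the absolute constant in (9) below. With $\tilde G(b)=G(b/\gamma)/R$, define

$$A_1=|\tilde G|^{1/2}\big(\tilde G/|\tilde G|\big)^{8},\qquad A_2=|\tilde G|^{1/2}\big(\tilde G/|\tilde G|\big)^{-7},$$

both zero where $\tilde G=0$. They are continuous, bounded by one and zero near the origin. They satisfy $A_1A_2=\tilde G$ and $A_i(\zeta b)=\zeta^8A_i(b)$.

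By the Stone–Weierstrass theorem, $A_i/\sum_l|\Gamma_l|^2$ can be approximated uniformly on $\|b\|\le4q$ by polynomials in $\Gamma,\bar\Gamma$. Averaging $\zeta^{-8l}P(\zeta^lb)$ over $l$ keeps only the monomials of frequency $8$ in such a polynomial $P$, and does not increase the error. Multiplying back by $\sum_l|\Gamma_l|^2=O(\|b\|)$, we obtain polynomials $P_i$ as in (A), independent of $\lambda$, with

$$|P_i-A_i|\le\frac{\eta\gamma}{8q}\|b\|.$$

Carry $P_1,P_2$ on two wires by (A), and raise their scale to modulus $\sigma_0$ by (B). Multiply them by Lemma 5, and keep only the resulting frequency $16\equiv1$. These steps change the level by a factor $\lambda^{o(1)}$. After a rotation in the last filter, the result has level $L=\lambda^{e_0+o(1)}$ and

$$\hat y_0=L(1+O(\sigma_0)),\qquad \hat y_1=Lc_*\sigma_0^2\,p_1p_2\,(1+O(\sigma_0)), \tag{9}$$

where $p_i=P_i+o(1)\|b\|$. For small $\lambda$ we have $|p_i-A_i|\le\eta\gamma\|b\|/(4q)\le\eta$. In particular $|p_i|\le2$, so $c_*$ and the constants in $O(\sigma_0)$ are absolute.

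Multiply this wire by $\lambda/L<1$ to obtain $F$. The duration is $\log(1/(\lambda\nu))+O(1/L)$, which is at most $\lambda^{-3/4}$ by (8).

*Step 5: verification.* By (9), $Z(F)=Rp_1p_2(1+O(\sigma_0))$. Taking $\sigma_0$ to be a small multiple of $\eta$ gives i). In the situation of ii) we have $\ell_0=\lambda(1+O(\eta))$, so $b/\gamma=z(1+O(\eta))$. The bound on $p_i-A_i$, the Lipschitz property and $G(0)=0$ then give ii).

For iii), all wires in any layer after the first filter equal one constant. By (6), the derivative of a flow layer that takes the constant $\ell$ to $\ell'$ is

$$(\ell'/\ell)\,e^{-dt}\exp\big(\log(\ell'/\ell)\,S\big).$$

These operators commute with the filters, which have norm at most one, and their product telescopes. Let $\ell_f\in[L/2,2L]$ be the constant before the final attenuation. Since $\lambda/2\le\ell_0\le2\lambda<\ell_f$,

$$\|F'\|\le\frac\lambda L\,\Big(\frac{\ell_f}{\ell_0}\Big)^2\lambda\nu\le16L\nu\to0. \qquad ∎$$

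### 3.3 Simulation of Differential Equations

Let $\mathcal L$ be a finite set of admissible functions of $q$ variables. An *$\mathcal L$-system* is a system

$$\dot z_v=-z_v+G_v(z_{v_1},\dots,z_{v_q}),\qquad G_v\in\mathcal L,\quad v=1,\dots,n, \tag{10}$$

whose graph of edges $v_l\to v$ is strongly connected. We abbreviate the last term to $G_v(z)$. An *$\eta$-solution* is a Lipschitz curve that satisfies each equation almost everywhere with error at most $\eta$.

Given an SIS trajectory, output nodes $o_v$ and constants $\kappa,\Lambda>0$, its *readout* is the piecewise linear curve with

$$z_v(\kappa m)=\Lambda\sum_{k=0}^{T-1}x_{o_v}(mT+k)\,\zeta^{-k}$$

for integers $m$. The readout of a convergent trajectory tends to zero.

*Theorem 1.* For every $\mathcal L$ and $\eta>0$ there are an integer $M$ and constants $\kappa,\Lambda$ with the following property. From any $\mathcal L$-system one can construct in polynomial time a strongly connected directed network with $O(n)$ nodes, satisfying Assumptions 1–3, with $h=1$, $\delta_i\in\{1,1-1/M\}$ and all $M^2\beta_{ij}$ integers, such that:

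i) For every $z^0$ with $\|z^0\|\le1$, some nonzero initial state has a readout that is an $\eta$-solution on $[0,\infty)$ with $\|z(0)-z^0\|\le\eta$.

ii) If all $G_v(z(t))$ vanish identically along every bounded $\eta$-solution defined on $\mathbb R$, then $x^*$ is globally stable.

**Proof.** It suffices to prove the statement with $O(\eta)$ in place of $\eta$, for small $\eta$ and with constants depending only on $\mathcal L$.

Apply Lemma 6 to all functions in $\mathcal L$, with common $R,\gamma,\lambda$. Choose $\lambda$ so that $\mu=\lambda^{7/8}$ is rational and $\lambda^{1/8}\le\eta\gamma/8$. The circuits are now fixed. Let $M$ be a large multiple of the denominator of $\mu$, and put $\kappa=\varepsilon T\mu$ and $\Lambda=1/(\varepsilon\lambda\gamma T)$. In this proof $o(1)$ refers to $\varepsilon\to0$. It is uniform over systems and trajectories, since only finitely many circuits occur.

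*Step 1: the network.* For each $v$, take a directed ring of $T$ nodes with $r_i=0$, ending at $o_v$. Take also the realization, from Lemma 3, of the circuit $F_v$ for $G_v$, with delay $K_v$. Its inputs are a common source node $0$ and the nodes $o_{v_1},\dots,o_{v_q}$.

The first ring node reads $o_v$ with weight $1-\kappa$ and the circuit output with weight $\kappa$. The other ring edges have weight one. The source has $r_0=\varepsilon$, a self-loop of weight $1-\varepsilon^2$, and an edge from $o_1$ of weight $\varepsilon^2$. The network is strongly connected and satisfies Assumptions 1 and 2. Assumption 3 holds because $r_0+W_{00}>1$.

The source satisfies $x_0(k+1)\ge\underline f(x_0(k))$, where $\underline f(x)=\varepsilon x+(1-\varepsilon^2)x(1-x)$. This function is concave, has the positive fixed point $\varepsilon/(1+\varepsilon)$, and has $\underline f(1)=\varepsilon$. Hence the compact sets

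$$X_\theta=\{x\in[0,1]^N:x_0\ge\theta\},\qquad 0<\theta<\varepsilon/(1+\varepsilon),$$

are forward invariant. Every nonzero trajectory enters one of them, since $x_j(k)>0$ and $W_{ij}>0$ imply $x_i(k)+x_i(k+1)>0$.

On a complete trajectory in $X_\theta$ we have $\inf x_0\ge\min\{\underline f(\inf x_0),\varepsilon\}$, so $\inf x_0\ge\varepsilon/(1+\varepsilon)$. With Lemma 2, this shows that all coordinates of $x/\varepsilon$ are signals and that $y^0=x_0/\varepsilon$ takes values in $[1-\varepsilon,1]$.

*Step 2: the averaged equation.* We treat two kinds of trajectories together. The first kind are the complete trajectories in some $X_\theta$.

The second kind are *prepared* from a vector $z^0$ as follows. For $k<0$, replace the total input of the first node of ring $v$ by $\varepsilon\lambda(1+2\gamma\operatorname{Re}(z^0_v\zeta^k))$. Hold $x_0=\varepsilon$ for $k\le0$. What remains is acyclic, so this determines a history in $[0,\varepsilon]^N$ up to time $0$. From then on follow (2). Again $y^0$ takes values in $[1-\varepsilon,1]$.

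Let $\varepsilon y^v$ be the state of $o_v$, and $\varepsilon p^v$ the state of the output of its circuit. On a complete trajectory,

$$y^v=S^T(E^0_\varepsilon)^T\big((1-\kappa)y^v+\kappa p^v\big), \tag{11}$$

where the exponent $T$ denotes iteration. Expanding by (4) gives

$$y^v(k+T)-y^v(k)=\kappa\big(p^v(k)-y^v(k)-\mu^{-1}y^v(k)y^v(k-1)+o(1)\big).$$

On a prepared trajectory this expansion holds for $k\ge0$. For $k<T$, the signal $y^v$ is periodic and within $O(\varepsilon)$ of the prescribed pattern. In both cases $y^v(k+T)-y^v(k)=O(\varepsilon)$ for all $k$.

Let $Y^v_m$ be the periodic signal that agrees with $y^v$ at times $mT,\dots,mT+T-1$. By compactness, $F_v$ is uniformly continuous in the product topology. Lemma 3 therefore lets us replace its inputs by these periodic signals, and $y^0$ by $1$, at a cost $o(1)$. We obtain

$$Y^v_{m+1}=(1-\kappa)Y^v_m+\kappa\Big[F_v\big(Y_{m-K_v/T}\big)-\mu^{-1}Y^v_m\,SY^v_m+o(1)\Big], \tag{12}$$

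for all $m$ in the complete case and for $m\ge0$ in the prepared case.

By Lemma 6 i) and (12), $y^v\le(1+\eta)\lambda+o(1)$. The quadratic term is then at most $4\lambda^{9/8}$, and (12) also gives $y^v\ge(1-2\eta)\lambda$. Thus Lemma 6 ii) applies.

Apply $Z$ to (12), noting that $Z(Y^v_m)=z_v(\kappa m)$. The quadratic term contributes at most $4\lambda^{1/8}/\gamma\le\eta/2$. So the readout is bounded by $2R+1$ and has Lipschitz constant $O(R)$. In readout time the delay is $\kappa K_v/T=\mu\varepsilon K_v\le2\lambda^{1/8}$, so removing it changes $G_v$ by $O(\eta)$. The readout is therefore an $O(\eta)$-solution. For prepared trajectories this proves i).

*Step 3: exact convergence.* Assume the hypothesis of ii), and take a complete trajectory in $X_\theta$. By Step 2, all $G_v$ vanish along its readout. We show in three stages that the trajectory is constant.

First, let $\omega_1=\sup_{v,m}(\max Y^v_m-\min Y^v_m)$. Each input of $F_v$ in (12) has first Fourier coefficient of modulus at most $\omega_1$. By Lemma 6 i) and ii), the output oscillates by at most $4C\eta\,\omega_1$. Then (12) gives

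$$\omega_1\le(4C\eta+4\lambda^{1/8})\,\omega_1+o(1),$$

so $\omega_1=o(1)$.

Second, let $\omega_2=\max_{v\ge1}(\sup y^v-\inf y^v)$. We may now replace the inputs of $F_v$ by their means at a cost $o(1)$. Lemma 6 iii) and (12) give

$$\omega_2\le(\tfrac14+4\lambda^{1/8})\,\omega_2+o(1),$$

so $\omega_2=o(1)$.

Third, let $\Delta=\max_{v\ge1}\|y^v-Sy^v\|$. In the recursion for $y^0$, the derivative with respect to $y^0$ is $1-\varepsilon+O(\varepsilon^2)$, and that with respect to $y^1$ lies in $[0,\varepsilon^2]$. Hence $\|y^0-Sy^0\|\le2\varepsilon\Delta$. The inputs of each circuit, and their shifts, lie within $o(1)$ of one constant tuple. Lemmas 3 and 6 iii) thus yield $\|p^v-Sp^v\|\le\Delta/2$.

By (4), $E^0_\varepsilon$ preserves $[0,2\lambda]^{\mathbb Z}$ and has Lipschitz constant at most $(1-2\lambda\varepsilon)^{-1}$ there. Now (11) gives

$$\Delta\le\frac{1-\varepsilon T\mu/2}{1-2\varepsilon T\lambda}\,\Delta .$$

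Since $\mu>4\lambda$, we get $\Delta=0$. The source and the nodes $o_v$ are therefore constant, and hence so are all other nodes. The trajectory is a nonzero equilibrium, so it is $x^*$.

The nested compact sets $f^k(X_\theta)$ intersect in the set of points on complete trajectories in $X_\theta$, which is $\{x^*\}$. So convergence to $x^*$ is uniform on $X_\theta$. This set is a neighborhood of $x^*$ in the cube, which gives Lyapunov stability. Every nonzero trajectory enters some $X_\theta$, so ii) follows. ∎

### 3.4 Hardness of Global Stability

*Theorem 2.* There is an integer $M$ such that deciding whether $x^*$ is globally stable is PSPACE-hard for models (2) with

$$h=1,\qquad a_{ij}\in\{0,1\},\qquad \beta_i=M^{-2},\qquad \delta_i\in\{1,\,1-M^{-1}\},$$

on strongly connected directed graphs (self-loops allowed) of in-degree at most $M^2$ that satisfy Assumptions 1–3.

**Proof.** Given a partial Boolean network, we construct a model whose endemic equilibrium is globally stable exactly when the Boolean network is mortal.

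*Step 1: an $\mathcal L$-system.* The variables are a clock $c$ and two registers $z_{u,0},z_{u,1}$ for each Boolean node $u$.

Let $\psi_{a,b}$ be the continuous ramp that is $0$ below $a$, $1$ above $b$, and linear in between. Put $\chi(z)=1-\psi_{1/4,1/2}(|z|)$. Let $[z]$ be the nearest point to $z$ in the disc of radius $2$. For $p\in\{0,1\}$ and $c\neq0$ define

$$\tilde c=c/|c|,\qquad b_{u,p}=z_{u,p}/\tilde c,\qquad \alpha_p=\max\{0,(-1)^p\operatorname{Im}\tilde c^{\,T}\},\qquad \Omega=\frac1{4T}.$$

Call $(u_1,u_2,u_3,u_4)=(u',u'',u,u-1)$ the *parents* of $u$, with indices modulo $n$. Set

$$H_{u,p}=\sum_{s}g_u(s_1,s_2)\prod_{l=1}^4\chi(b_{u_l,1-p}-s_l),$$

where the sum runs over those $s\in\{\pm1\}^4$ for which $g_u(s_1,s_2)$ is defined. At most one term is nonzero. In (10) take

$$G_c=\psi_{1/8,1/4}(|c|)\Big(\mathrm i\Omega[c]+\psi_{1/2,3/4}(|c|)\,\psi_{1/2,3/4}\big(\max_p|z_{1,p}|\big)\,\tilde c\Big),$$

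$$G_{u,p}=\psi_{1/8,1/4}(|c|)\Big((1+\mathrm i\Omega-\alpha_p)[z_{u,p}]+\alpha_pH_{u,p}\,\tilde c\Big).$$

These are admissible functions of at most six variables. After adding dummy arguments, they belong to a fixed finite set $\mathcal L$. The dependency graph is strongly connected. Fix a small absolute constant $\eta$ and apply Theorem 1.

Consider an $\eta$-solution that is bounded on $\mathbb R$ or starts with norm at most $1+\eta$. The radial parts of the equations give $|c|\le1+\eta$ and $|z_{u,p}|\le2+\eta$. While $|c|>1/2$, the angle $\varphi=T\arg c$ and the registers satisfy

$$\dot\varphi=\tfrac14+O(\eta),\qquad \dot b_{u,p}=\alpha_p(H_{u,p}-b_{u,p})+O(\eta).$$

Call the time during which $j\pi\le\varphi\le(j+1)\pi$ *phase $j$*. It lasts less than $16$ time units. In it, the registers with $p\equiv j\pmod2$ are *active*, with $\int\alpha_p\ge6$ over a full phase. The others are *held*, with $\alpha_p=0$. For small $\eta$, variation of constants gives two facts.

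(F1) During a phase, each $b_{u,p}$ stays within $0.01$ of the solution of $\dot b=\alpha_p(t)(H_{u,p}(t)-b)$ with the same initial value. In particular, a held register moves by at most $0.01$.

(F2) An active register ends a full phase within $0.02$ of the convex hull of the values taken by $H_{u,p}$ in that phase.

*Case 1: there is a periodic orbit $s(j)$, $j\in\mathbb Z$.* Apply Theorem 1 i) with $c=e^{\mathrm i\pi/(2T)}$, $z_{u,0}=s_u(0)c$ and $z_{u,1}=s_u(-1)c$. This starts in the middle of phase $0$, with the active registers already at their targets.

As long as $|c|>3/4$, induction using (F1) and (F2) shows the following for each phase $j$. The held $b_{u,p}$ stay within $0.03$ of $s_u(j-1)$. Hence the active $H_{u,p}$ equal $s_u(j)$, and the active $b_{u,p}$ end within $0.02$ of $s_u(j)$.

All ramps in $G_c$ therefore equal one, and $\frac d{dt}|c|\ge1-|c|-\eta$. So $|c|\ge1-\eta$ forever. The readout does not tend to zero, and the SIS trajectory does not converge.

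*Case 2: the Boolean network is mortal.* Take a bounded $\eta$-solution on $\mathbb R$, and suppose $|c(t_0)|>1/2$. Since $|c|$ decreases whenever it is near $1/2$, we have $|c|>1/2$ on $(-\infty,t_0]$. We consider only these times.

Say that $u$ *fires with sign $s$* in phase $j$ if its active $H_{u,p}$ has sign $s\in\{\pm1\}$ at some time in that phase. By (F1), the sign is unique. If $u$ fires, the held register of each parent $u_l$ is at some time within $1/2$ of a sign $s_l$, and $s=g_u(s_1,s_2)$. That register ended phase $j-1$ within $0.51$ of $s_l$. By (F2), $u_l$ fired with sign $s_l$ in phase $j-1$.

Node $1$ fires in some phase. Otherwise (F1) and (F2) give $|z_{1,p}|\le0.04$ throughout. Then $\frac d{dt}|c|\le-\frac12+\eta$ on a half-line, contradicting boundedness.

The parents of $u$ include $u$ and $u-1$, so all nodes fire in all sufficiently early phases. Their signs form a backward infinite orbit of $g$ in a finite set. This gives a periodic point, a contradiction.

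Hence $|c|\le1/2$ on $\mathbb R$. Then $\frac d{dt}|c|\le-|c|+\eta$, so $|c|\le\eta<1/8$ on $\mathbb R$. All the functions $G$ vanish along the solution, and $x^*$ is globally stable by Theorem 1 ii).

*Step 2: removing the weights.* Let $n_{ij}=M^2\beta_{ij}$. Replace node $j$ by $\max_in_{ij}$ copies with the same curing rate. Give each copy of $i$ an edge of weight one from each of the first $n_{ij}$ copies of $j$, and use the infection rate $M^{-2}$.

The new graph is strongly connected and has in-degree at most $M^2$. States with equal copies reproduce the old model. So the Perron vector lifts, which gives Assumption 3, and the nonconvergent trajectory of Case 1 lifts too.

For Case 2, note that all copies of $i$ receive the same input $(Wx)_i$. Their differences are multiplied by $r_i-(Wx)_i$ at each step. On a complete trajectory this factor has modulus at most $\varepsilon$ by Lemma 2, so the copies are equal.

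The source has $M^2-1$ copies, each reading all of them, so their mean satisfies the inequality with $\underline f$. Define $X_\theta$ using this mean. Its only complete trajectory is again the endemic equilibrium, and the last paragraph of the proof of Theorem 1 gives global stability. Lemma 1 completes the proof. ∎

*Remark 1.* Theorem 2 also limits stability certificates. Unless NP = PSPACE, no class of certificates of polynomial size, verifiable in polynomial time, covers all globally stable networks satisfying Assumptions 1–3. This applies, for example, to Lyapunov functions certified by matrix inequalities or sums of squares with polynomially many bits of data.

*Remark 2.* With $h=1/2$, every network in Theorem 2 satisfies (1), and its endemic equilibrium is globally stable. Doubling the sampling period leaves the equilibrium unchanged and the model well defined, but makes the stability question PSPACE-hard.

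## 4. EXAMPLES

The constant $M$ comes from successive limits and is far too large for numerical experiments. We give two analytic examples instead.

*Example 1.* The one-node Boolean network that copies its own value is not mortal. The proof of Theorem 2 turns it into a model satisfying Assumptions 1–3 with a trajectory that never converges. So (1) cannot simply be replaced by Assumption 2 in the theorem of Liu et al. (2020).

*Example 2.* Every Lipschitz vector field on $[-1,1]^n$ has the form $-\xi+V(\xi)$ there, with $V$ bounded and Lipschitz on $\mathbb R^n$. Consider the system (10) in the variables $c,z_1,\dots,z_n$, all listed as arguments of each function, with

$$G_c=\sum_{l=0}^{T-1}\chi\big(10(c-\zeta^l)\big)\zeta^l,\qquad G_v=\sum_{l=0}^{T-1}\chi\big(10(c-\zeta^l)\big)\zeta^l\,V_v\big(\operatorname{Re}(\zeta^{-l}z)\big).$$

These functions are admissible. For $\eta<1/40$, an $\eta$-solution that starts with $|c-1|\le\eta$ keeps this property. Then $\xi=\operatorname{Re}z$ solves $\dot\xi=-\xi+V(\xi)$ with error at most $\eta$.

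By Theorem 1 i), one well-defined SIS network therefore reproduces the given equation, through a linear readout and with error $\eta$ in the vector field, starting within $\eta$ of any point of the cube.

## 5. CONCLUSION

We have studied the endemic equilibrium of the discrete-time networked SIS model over the whole range in which the model is well defined. With one curing rate it is always globally stable. With two curing rates, directed networks can approximately simulate differential equations, and deciding global stability is PSPACE-hard.

These are worst-case statements about very large networks. The construction depends on directed edges, so it does not settle the undirected case. We also do not know whether the stability problem lies in PSPACE, or even whether it is decidable.
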